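# A Direct Proof of PPAD-Completeness for Generalized Circuits With Small Constant Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schuldenzucker and Seuken (2019) showed that finding an $\varepsilon$-solution of a generalized circuit is PPAD-complete for every sufficiently small constant $\varepsilon>0$, whether the Boolean gates are kept, strengthened, or removed. Their proof imports a difficult hardness theorem. So does the later route through Pure-Circuit, which starts from a high-dimensional Sperner problem. We give a proof that starts from End-of-Line, the problem that defines PPAD. The reduction consists of four rules in three-valued logic, and its analysis is a short case distinction. It needs no geometric embedding, averaging, or sorting network. We obtain completeness of all three variants for every constant $0<\varepsilon<1/36$, even with fan-out 2, and the reduction uses a linear number of gates.

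## 1 Introduction

Many hardness proofs for equilibrium problems begin with generalized circuits (Chen, Deng and Teng, 2009). These are networks of arithmetic, comparison, and Boolean gates that may contain cycles. The search problem $\varepsilon$-GCircuit asks for node values in $[0,1]$ that satisfy every gate up to an error of $\varepsilon$.

Schuldenzucker and Seuken (2019) noticed that the Boolean gates can cause a solution to stop being one when $\varepsilon$ grows. They proposed two variants without this defect: $\varepsilon$-GCircuit$^{\text{SB}}$, with stronger Boolean gates, and $\varepsilon$-GCircuit$^{\text{NB}}$, with none. Their main result is that the Boolean gates are redundant and that all three problems are PPAD-complete for small constant $\varepsilon$.

The difficult part of this result is hardness, which they take from Rubinstein (2018). The simplest alternative that we know of is due to Deligkas, Fearnley, Hollender and Melissourgos (2024). Both routes first turn the paths of an End-of-Line instance into a Brouwer function or a Sperner labeling. They then evaluate this object at many nearby points, because any single evaluation may hit the range where a comparison is unreliable.

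In this paper, we show that both stages can be omitted. We store two vertices in two registers and let the circuit *test* whether the registers are readable. We arrange that the test can neither pass nor fail in a solution, so it must be undecided. However, a barely readable register gets rewritten with clean bits, and then the test passes. The only exception occurs where the successor and predecessor circuits disagree, that is, at a solution of End-of-Line (Section 3).

We then translate this construction into gates. This proves completeness of the three problems for every constant $0<\varepsilon<1/36$, with fan-out 2. The redundancy of the Boolean gates follows from the same gadget (Section 4). The hardness proof is self-contained. For membership, we use the standard fact that approximate Brouwer fixed points can be found in PPAD. Section 5 compares the proof with earlier ones and identifies the ideas that we borrow.

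## 2 Preliminaries: Generalized Circuits and End-of-Line

A *generalized circuit* consists of nodes and gates, where every node is the output of at most one gate. It has *fan-out 2* if every node is read by at most two gates. An assignment $x$ gives each node a value in $[0,1]$. Table 1 lists the constraints, where $\langle s\rangle:=\min(1,\max(0,s))$ and $r=s\pm\varepsilon$ means $|r-s|\le\varepsilon$.

**Table 1** Constraints at a gate with inputs $p,q$ and output $z$. The parameter $\zeta\in[0,1]$ is rational. Schuldenzucker and Seuken denote the comparison gate, with the same constraint, by $C_<$.

| Gate | Constraint |
|---|---|
| $C_\zeta$ | $x[z]=\zeta\pm\varepsilon$ |
| $C_{\times\zeta}$ | $x[z]=\zeta\, x[p]\pm\varepsilon$ |
| $C_=$ | $x[z]=x[p]\pm\varepsilon$ |
| $C_+$ | $x[z]=\langle x[p]+x[q]\rangle\pm\varepsilon$ |
| $C_-$ | $x[z]=\langle x[p]-x[q]\rangle\pm\varepsilon$ |
| $C_>$ | $x[p]<x[q]-\varepsilon\Rightarrow x[z]\le\varepsilon$; $\quad x[p]>x[q]+\varepsilon\Rightarrow x[z]\ge1-\varepsilon$ |
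| $C_\vee$ | $p$ and $q$ low $\Rightarrow x[z]\le\varepsilon$; $\quad p$ or $q$ high $\Rightarrow x[z]\ge1-\varepsilon$ |
| $C_\wedge$ | $p$ or $q$ low $\Rightarrow x[z]\le\varepsilon$; $\quad p$ and $q$ high $\Rightarrow x[z]\ge1-\varepsilon$ |
| $C_\neg$ | $p$ high $\Rightarrow x[z]\le\varepsilon$; $\quad p$ low $\Rightarrow x[z]\ge1-\varepsilon$ |

An *$\varepsilon$-solution* satisfies all constraints when "low" means a value $\le\varepsilon$ and "high" means a value $\ge1-\varepsilon$. A *strong $\varepsilon$-solution* satisfies them when "low" means $<1/2-\varepsilon$ and "high" means $>1/2+\varepsilon$. The corresponding search problems are $\varepsilon$-GCircuit and $\varepsilon$-GCircuit$^{\text{SB}}$. Their common restriction to circuits without $C_\vee,C_\wedge,C_\neg$ is $\varepsilon$-GCircuit$^{\text{NB}}$. For $\varepsilon<1/4$, a strong $\varepsilon$-solution is an $\varepsilon$-solution, so

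$$\varepsilon\text{-GCircuit}^{\text{NB}}\ \le_P\ \varepsilon\text{-GCircuit}\ \le_P\ \varepsilon\text{-GCircuit}^{\text{SB}}.\tag{$*$}$$

An instance of *End-of-Line* consists of two acyclic Boolean circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ over $\wedge,\vee,\neg$ such that $P(\mathbf 0)=\mathbf 0\ne S(\mathbf 0)$, where $\mathbf 0$ is the all-zero string. A solution is a string $w$ with

$$P(S(w))\ne w\qquad\text{or}\qquad S(P(w))\ne w\ne\mathbf 0.$$

PPAD is the class of total search problems that reduce to End-of-Line (Papadimitriou, 1994; Daskalakis, Goldberg and Papadimitriou, 2009).

## 3 Four Rules Capture End-of-Line

We first carry out the reduction in an idealized model, where no error terms occur.

### 3.1 Threshold Systems

We use Kleene's (1952) truth values $0<\bot<1$, where $\bot$ means "undecided." Conjunction is the minimum, disjunction is the maximum, and negation swaps $0$ and $1$ and fixes $\bot$. An acyclic Boolean circuit can thus be evaluated on three-valued inputs. A value or string is *Boolean* if it contains no $\bot$. We will use the selector

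$$\operatorname{sel}(\gamma;\alpha,\beta):=(\gamma\wedge\alpha)\vee(\neg\gamma\wedge\beta)\vee(\alpha\wedge\beta).$$

It returns $\alpha$ if $\gamma=1$ and $\beta$ if $\gamma=0$. If $\alpha=\beta$, it returns this common value *even when $\gamma=\bot$*.

A *threshold system* has finitely many variables with values in $[-3,3]$. For a variable $y$ and a threshold $k\in\{-2,-1,0,1,2\}$, the *test* $[y>k]$ has value $1$ if $y>k$, value $0$ if $y<k$, and value $\bot$ if $y=k$. We write $[y<k]$ for its negation. Each variable has one *rule* $y\leftarrow\varphi$. The right-hand sides are the outputs of an acyclic Boolean circuit whose inputs are tests. A *solution* assigns values to the variables such that, for every rule,

$$\varphi=1\ \Rightarrow\ y=3\qquad\text{and}\qquad\varphi=0\ \Rightarrow\ y=-3.$$

If $\varphi=\bot$, the rule imposes nothing.

### 3.2 The Construction

Fix an End-of-Line instance $(S,P)$. Our system has two *registers* $u,v\in[-3,3]^n$ and two control variables $t,d$. Table 2 defines some abbreviations. Logical operations act on strings coordinatewise.

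**Table 2** Abbreviations used in the rules.

| Definition | Meaning |
|---|---|
| $U_i:=[u_i>0],\quad V_i:=[v_i>0]$ | contents of the registers |
| $A:=\bigwedge_i\big([u_i<-1]\vee[u_i>1]\big)$ | $u$ is readable |
| $B:=\bigwedge_i\big([v_i<-1]\vee[v_i>1]\big)\wedge\bigvee_iV_i$ | $v$ is readable and nonzero |
| $Z:=\bigwedge_i[u_i<-1]$ | $u$ is readable and zero |
| $a:=[d>-1]$ | no reset takes place |
| $e:=[d>1]$ | follow an edge instead of copying |
| $U':=\operatorname{sel}(e;P(V),V)$ | what $v$ proposes for $u$ |
| $V':=\operatorname{sel}(e;S(U),U)$ | what $u$ proposes for $v$ |

The rules are:

$$u\ \leftarrow\ \operatorname{sel}\big([t<-1];\ a\wedge U,\ U'\big)\tag{1}$$

$$v\ \leftarrow\ \operatorname{sel}\big([t>1];\ V,\ V'\big)\tag{2}$$

$$d\ \leftarrow\ \big([d>0]\wedge[t>-2]\wedge[t<2]\big)\vee\big([t<1]\wedge Z\big)\tag{3}$$

$$t\ \leftarrow\ a\wedge\big([t>1]\vee A\big)\wedge\big([t<-1]\vee B\big)\tag{4}$$

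*Remark* 1 (Intuition, not used in the proof). Rule (3) lets the point $(t,d)$ travel around the rectangle $[-2,2]\times[0,3]$. On the left side, $u$ holds a vertex $w$, and raising $d$ changes $v$ from $w$ to $S(w)$. On the right side, $v$ holds its value, and lowering $d$ copies it into $u$. One lap thus advances the line by one edge. The term with $Z$ lets the source $\mathbf 0$ enter from $t=-3$. Rule (4) pushes $t$ to the right in these intended states and to the left in corrupted ones. It can only be in balance where the intended states run out.

### 3.3 Every Solution Contains an End of a Line

**Proposition 1.** *In every solution of the system (1)–(4), at least one of $U$ and $V$ is Boolean and solves the End-of-Line instance $(S,P)$.*

*Proof.* We say that rule (1) or (2) *writes* $w$ if its right-hand side equals the Boolean string $w$. We use two immediate consequences of Table 2 throughout.

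- *Reading.* If $A\ne0$, then $U$ is Boolean. If $B\ne0$, then $V$ is Boolean and $V\ne\mathbf 0$. If $Z\ne0$, then $U=\mathbf 0$.
- *Writing.* If (1) writes $w$, then $U=w$ and $A=1$, and also $Z=1$ if $w=\mathbf 0$. If (2) writes $w$, then $V=w$, and also $B=1$ if $w\ne\mathbf 0$.

Let $\tau$ be the value of the right-hand side of (4).

**Step 1: $\tau=\bot$.** If $\tau=1$, then $t=3$. Rule (3) gives $d=-3$, so $a=0$ and $\tau=0$, a contradiction.

If $\tau=0$, then $t=-3$. Rules (1) and (3) now read $u\leftarrow a\wedge U$ and $d\leftarrow Z$, and $\tau=a\wedge A$. If $Z=0$, then $d=-3$ and $a=0$. If $Z\ne0$, then $U=\mathbf 0$. In both cases, (1) writes $\mathbf 0$. Hence $A=Z=1$, so $d=3$ and $\tau=1$, a contradiction.

**Step 2: $a=1$.** Since $\tau\ne0$, the only alternative is $a=\bot$, that is, $d=-1$. Then $e=0$, so $U'=V$ and $V'=U$. The right-hand side of (3) equals $[t<1]\wedge Z$, and it must be $\bot$ because $d\ne\pm3$. In particular, $Z\neq0$ and so $U=\mathbf 0$.

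- If $t>-1$, then $\tau\ne0$ gives $B\ne0$. So (1) writes the nonzero string $V$, contradicting $U=\mathbf 0$.
- If $t\le-1$, then (2) writes $\mathbf 0$. Both alternatives in (1) are now $\mathbf 0$, so (1) writes $\mathbf 0$. This gives $[t<1]\wedge Z=1$, a contradiction.

**Step 3: $-1\le t\le1$, and $e$ is Boolean.** If $t<-1$, then $A=\tau=\bot$. So $U$ is Boolean, (1) writes $U$, and $A=1$, a contradiction. If $t>1$, then $B=\tau=\bot$. So $V$ is Boolean and nonzero, (2) writes $V$, and $B=1$, a contradiction. Finally, $e=\bot$ would mean $d=1$, but then (3) would force $d=3$.

**Step 4: Reading off a solution.** Two cases remain.

- Let $-1<t\le1$. Then $B\ne0$, so $V$ is Boolean and nonzero. Rule (1) writes $U'$, so $U=U'$ and $A=1$. If $V'=V$, then (2) writes $V$, so $B=1$ and $\tau=1$, contradicting Step 1. Thus $V'\ne V$. This excludes $e=0$, which would give $V'=U=U'=V$. Hence $e=1$ and
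$$S(P(V))=V'\ne V\ne\mathbf 0.$$

- Let $t=-1$. Then $A\ne0$, so $U$ is Boolean. Rule (2) writes $V'$, so $V=V'$. Suppose that $U'=U$. Then (1) writes $U$, so $A=1$. As $\tau\ne1$, we have $B\ne1$ and therefore $V=\mathbf 0$. Since $P(\mathbf 0)=\mathbf 0$, we get $U=U'=\mathbf 0$ and $Z=1$. Now (3) gives $d=3$, so $e=1$ and $V=S(\mathbf 0)\ne\mathbf 0$, a contradiction. Thus $U'\ne U$. This excludes $e=0$, which would give $U'=V=V'=U$. Hence $e=1$ and
$$P(S(U))=U'\ne U.\qquad\square$$

## 4 From Rules to Gates

It remains to express logical operations and tests by the gates of Table 1.

### 4.1 Logic Without Boolean Gates

At precision $\varepsilon$, we say that a node $p$ *represents* $0$ if $x[p]\le\varepsilon$ and *represents* $1$ if $x[p]\ge1-\varepsilon$. Every node represents $\bot$. The following gadget restores Boolean values by a comparison, as in Schuldenzucker and Seuken (2019).

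**Lemma 1.** *Every acyclic Boolean circuit can be converted in polynomial time into a generalized circuit with linearly many gates of types $C_\zeta,C_+,C_>$, with fan-out 2, and with distinct output nodes that no gate reads, such that the following holds. In every $\varepsilon$-solution with $0<\varepsilon<1/10$, if the input nodes represent a three-valued input, then the output nodes represent the corresponding three-valued output.*

*Proof.* Rewrite the circuit using NOR and NOT only. Distribute each wire through a binary tree of double negations with one leaf per use, counting uses as an output. This preserves all three-valued outputs and gives the required shape.

To compute the NOR of nodes $p$ and $q$, add the nodes

$$h=C_{1/2},\qquad s=C_+(p,q),\qquad z=C_>(h,s).$$

If $p$ or $q$ represents $1$, then $x[s]\ge1-2\varepsilon>1/2+2\varepsilon\ge x[h]+\varepsilon$, so $z$ represents $0$. If both represent $0$, then $x[s]\le3\varepsilon<1/2-2\varepsilon\le x[h]-\varepsilon$, so $z$ represents $1$. In all other cases the NOR is $\bot$ and there is nothing to show. For NOT, use $p$ in place of $s$. The claim follows by induction over the circuit. □

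This gives the redundancy statement of Schuldenzucker and Seuken (2019, Lemma 1). We record it for completeness, although the hardness proof does not need it.

**Corollary 1.** *From any generalized circuit $C$, one can compute in polynomial time a circuit $C'$ without Boolean gates, on a superset of the nodes, such that for $0<\varepsilon<1/5$ every $\varepsilon/2$-solution of $C'$ restricts to a strong $\varepsilon$-solution of $C$.*

*Proof.* For each input $p$ of each Boolean gate, add the node $C_>(p,C_{1/2})$. At precision $\varepsilon/2$, it represents $1$ if $x[p]>1/2+\varepsilon$ and $0$ if $x[p]<1/2-\varepsilon$. Replace the gate by its circuit from Lemma 1, with these new nodes as inputs and the original node as output. This enforces the strong constraint. The constraints of the other gates only get weaker when $\varepsilon/2$ is replaced by $\varepsilon$. □

### 4.2 PPAD-Completeness

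**Lemma 2.** *A threshold system in which every variable is tested against at most four thresholds can be converted in polynomial time into a generalized circuit with linearly many gates, no Boolean gates, and fan-out 2, such that for every constant $0<\varepsilon<1/36$, each $\varepsilon$-solution yields a solution of the system.*

*Proof.* Apply Lemma 1 to the circuit of right-hand sides, and let $z_y$ be the output node for the rule of $y$. Attach two $C_=$ gates to $z_y$. Let the input node for the test $[y>k]$ be the output of a $C_>$ gate that compares one of these copies with a new constant $(k+3)/6$. Each copy serves at most two tests, so the fan-out is 2.

Given an $\varepsilon$-solution $x$, put $r_y:=6x[z_y]-3$. If $r_y$ is within $18\varepsilon$ of an integer, let $y$ be that integer, which is unique because $18\varepsilon<1/2$. Otherwise, let $y:=r_y$.

If $y>k$, then $r_y>k+18\varepsilon$, that is, $x[z_y]>(k+3)/6+3\varepsilon$. The copy and the constant each err by at most $\varepsilon$, so the comparison represents $1$. Symmetrically, it represents $0$ if $y<k$. Thus every input node represents the value of its test. By Lemma 1, $z_y$ represents the right-hand side $\varphi$ of the rule of $y$. If $\varphi=1$, then $r_y\ge3-6\varepsilon$ and so $y=3$. Likewise, $\varphi=0$ gives $y=-3$. □

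For membership, we use the following standard result (Papadimitriou, 1994; Etessami and Yannakakis, 2010, Section 2). Suppose that each instance of a problem specifies a map $F:[0,1]^N\to[0,1]^N$ that can be evaluated in polynomial time at rational points and has a Lipschitz constant of polynomial length. Then finding $x$ with $\|F(x)-x\|_\infty\le\varepsilon$, for a given rational $\varepsilon>0$, is in PPAD.

**Theorem 1.** *For every constant $0<\varepsilon<1/36$, the problems $\varepsilon$-GCircuit$^{\text{NB}}$, $\varepsilon$-GCircuit, and $\varepsilon$-GCircuit$^{\text{SB}}$ are PPAD-complete. They remain so when restricted to fan-out 2. The reduction maps an End-of-Line instance $(S,P)$ on $n$ bits to a circuit with $O(n+|S|+|P|)$ gates, where $|S|$ and $|P|$ count gates.*

*Proof.* The reductions in $(*)$ leave the circuit unchanged. It is therefore enough to show hardness of the first problem and membership of the last.

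*Hardness.* In the system (1)–(4), $t$ is tested against $-2,-1,1,2$ and every other variable against $-1,0,1$. The right-hand sides use one copy of $S$, one copy of $P$, and $O(n)$ further gates. Apply Lemma 2. By Proposition 1, every $\varepsilon$-solution yields a solution $U$ or $V$ of End-of-Line. To recover it, round the values $x[z_{u_i}]$ and $x[z_{v_i}]$ to the nearest bits and check both strings.

*Membership.* Strong solutions remain strong solutions when $\varepsilon$ grows, so we may take $\varepsilon$ to be rational. Let $\rho(s):=\langle 1/2+s/(2\varepsilon)\rangle$, which is $0$ for $s\le-\varepsilon$ and $1$ for $s\ge\varepsilon$. If $z$ is the output of an arithmetic gate, let $F_z(x)$ be the error-free value from Table 1. For the gates $C_>,C_\vee,C_\wedge,C_\neg$, let $F_z(x)$ be $\rho$ applied to

$$x[p]-x[q],\qquad\max(x[p],x[q])-\tfrac12,\qquad\min(x[p],x[q])-\tfrac12,\qquad\tfrac12-x[p],$$

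respectively. If $z$ is the output of no gate, let $F_z(x):=0$. The map $F$ is computable in polynomial time and $(1/\varepsilon)$-Lipschitz. Every $x$ with $\|F(x)-x\|_\infty\le\varepsilon$ is a strong $\varepsilon$-solution. □

## 5 Comparison With Prior Work

We now describe which steps of the earlier proofs have been removed and which of their ideas remain.

### 5.1 Rubinstein (2018) and Schuldenzucker and Seuken (2019)

Rubinstein embeds the End-of-Line paths in a hypercube and extends them to a continuous displacement field, following Hirsch, Papadimitriou and Vavasis (1989). He simulates this field with constant-error gates and an averaging gadget. A further reduction, which lowers the precision to $\Theta(\varepsilon^2)$, achieves fan-out 2. Schuldenzucker and Seuken rely on this hardness proof and repair its fan-out reduction.

We take from Rubinstein the idea of two vertex registers that alternate between computing a successor and copying it. The comparison gadget of Lemma 1 and the argument for Corollary 1 are adapted from Schuldenzucker and Seuken. We do not need the displacement field or its numerical simulation. Fan-out 2 requires no separate reduction, since each numeric value is read by at most four tests and all other wires carry truth values.

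### 5.2 Deligkas, Fearnley, Hollender and Melissourgos (2024)

This is the closest earlier work, and the use of Kleene logic in cyclic circuits to prove PPAD-hardness comes from it. Its route has three stages.

1. End-of-Line is reduced to the high-dimensional StrongSperner problem. This stage is imported from Daskalakis, Skoulakis and Zampetakis (2021). It can also be obtained from the planar embedding of Chen and Deng (2009), followed by a snake embedding.
2. StrongSperner on the grid $[M]^N$ is reduced to Pure-Circuit. This takes $3NM^2$ copies of the labeling circuit, together with purification, sorting, and selection stages.
3. Local gadgets translate Pure-Circuit into a generalized circuit.

Our Lemmas 1 and 2 correspond to the third stage. Proposition 1 replaces the first two, using each of $S$ and $P$ once.

The route through Pure-Circuit gives better constants for $\varepsilon$-GCircuit. Deligkas et al. reach every $\varepsilon<1/10$, and Kanellopoulos and Melissourgos (2026) reach the tight range $\varepsilon<1/6$. Appendix A shows that Proposition 1 also implies hardness of Pure-Circuit, so their gadgets can be applied on top of our proof. A recent manuscript (OpenAI, 2026) claims hardness even when a constant fraction of the gates may fail. It uses a much longer construction with a geometric embedding, and we do not address that stronger statement.

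Two further ingredients are classical. The third term of our selector is the usual way to remove a hazard from a switching circuit (Huffman, 1957). The picture in Remark 1, where a path of fixed points moves back and forth in a parameter, comes from homotopy methods; see Goldberg, Papadimitriou and Savani (2013). To our knowledge, the system (1)–(4) and its analysis are new.

## 6 Conclusion

We have proved PPAD-completeness of the three generalized circuit problems, for constant $0<\varepsilon<1/36$, directly from End-of-Line. Earlier proofs deal with unreliable comparisons by outvoting them. In our proof, the circuit tests its own registers, and this test can be undecided only when one of them holds a solution. The same approach may shorten hardness proofs for other equilibrium problems that can express threshold tests and three-valued logic.

# Appendix

## A Hardness of Pure-Circuit

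A Pure-Circuit instance has nodes with values in $\{0,\bot,1\}$, each of which is the output of exactly one gate. A NOR gate must output its three-valued result if that result is Boolean, and is unconstrained otherwise. A PURIFY gate has one input and two outputs. At least one output must be Boolean, and a Boolean input must be copied to both. A NOT gate is obtained by applying NOR to the two outputs of a PURIFY gate.

**Corollary 2** (Deligkas et al., 2024)**.** *Pure-Circuit is PPAD-hard.*

*Proof.* We simulate the system (1)–(4). Build its right-hand sides from NOR and NOT as in Lemma 1, with output nodes $z_y$. Attach to each $z_y$ a tree of four PURIFY gates. At most one of the five leaves is $\bot$, and all five copy $z_y$ if it is Boolean. Implement $[y>k]$ as the disjunction, over all sets of $k+3$ leaves, of their conjunction.

Given a solution, let $m$ be the number of leaves for $y$ with value $1$. If one leaf is $\bot$, put $y:=m-2$. Otherwise, put $y:=-3$ if $m=0$, $y:=3$ if $m=5$, and $y:=m-5/2$ in the remaining cases. The three-valued result of each disjunction is then exactly $[y>k]$. Hence $z_y$ equals the right-hand side of the rule of $y$ whenever the latter is Boolean. In that case $m=5$ or $m=0$, so $y=3$ or $y=-3$, as the rule demands. Proposition 1 now applies. □
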